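# Exact Partial Fourier Transform Faster than Both FFT and Direct Summation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a signal of length $N$ has $K$ nonzero samples, and $M$ of its Fourier coefficients are wanted, both at arbitrary positions. Can we do better than running a full FFT or adding up $KM$ terms? Pruned FFTs and the Partial Fourier Transform of Park, Jang and Kang save logarithmic factors. For general positions, the exponent in the bound $\min\{KM,N\}$ has resisted improvement outside a very unbalanced range.

We propose the Sparse Partial Fourier Transform (SPFT), a deterministic and exact algorithm over any field. For every $\gamma>0$ there is a $\delta>0$ such that SPFT runs in time
$$O\big((K+M)N^{\gamma}+\min\{KM,N\}\cdot N^{-\delta}\big),$$
including all precomputation. Thus $N^{0.99}$ coefficients of a signal with $N^{0.99}$ nonzero samples take $N^{1-\Omega(1)}$ time. Also, $n$ coefficients of an $n$-sparse signal of any polynomial length take $n^{2-\Omega(1)}$ time. The improvement is polynomial whenever the sizes of the input and output leave room for one. The same bound holds for evaluating a sparse polynomial at arbitrary points.

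## 1 Introduction

What does it cost to compute only the Fourier coefficients that one needs? Park et al. (2020) answer this for a dense signal and an interval of frequencies. Their Partial Fourier Transform (PFT) takes $O(N+M\log M)$ time for a fixed tolerance and smooth $N$. For dense signals, no method can gain more than a logarithmic factor over the FFT, because the input has to be read.

Much larger gains are conceivable when the signal is sparse or has been observed at only a few times. The task is then to apply an $M\times K$ submatrix of the Fourier matrix. If its rows and columns have no structure, there are two standard methods: direct summation in about $KM$ operations, and a full FFT in about $N$. Both can be far from the trivial lower bound $K+M$.

We study the following problem: *given $K$ pairs $(a_j,z_j)$ of elements of a field $\mathbb F$, and $M$ integers $m\in[N]=\{0,\dots,N-1\}$, compute exactly*
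$$\hat a_m=\sum_{j\in[K]}a_j\,z_j^{\,m}.\tag{1}$$
For samples $a_j$ at times $n_j$, the choice $z_j=e^{-2\pi i n_j/N}$ gives the discrete Fourier transform (DFT). The transpose of (1) is the evaluation of a polynomial with $M$ terms and degree less than $N$ at $K$ points.

Our algorithm, SPFT, is polynomially faster than both standard methods whenever $N^{\epsilon}\le K,M\le N^{1-\epsilon}$ for a fixed $\epsilon>0$ (Theorem 6). This range is the largest possible. If $\min\{K,M\}=N^{o(1)}$ or $\max\{K,M\}=N^{1-o(1)}$, one of the standard methods is already within a factor $N^{o(1)}$ of $K+M$.

| Setting | Direct summation | Full FFT | SPFT |
|---|---|---|---|
| $K=M=n$, $N=n^{100}$ | $n^2$ | $n^{100}$ | $n^{2-\Omega(1)}$ |
| $K=M=N^{1/2}$ | $N$ | $N$ | $N^{1-\Omega(1)}$ |
| $K=M=N^{0.99}$ | $N^{1.98}$ | $N$ | $N^{1-\Omega(1)}$ |

*Table 1: Running times for arbitrary positions, up to logarithmic factors.*

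The frequencies need not be known in advance. After a configuration phase, SPFT returns coefficients one at a time on request (Theorem 5). It places no condition on the divisors of $N$, and it extends to two dimensions (Appendix B).

The results are asymptotic and concern exact arithmetic. The exponents $\delta$ are very small, and we make no claim about practical speed or floating-point stability.

## 2 Related Work

**Partial and pruned transforms.** FFT pruning (Markel, 1971; Sorensen & Burrus, 1993) deletes unneeded butterflies. PFT approximates slowly varying twiddle factors by polynomials. Nonuniform FFTs (Dutt & Rokhlin, 1993) allow arbitrary positions but pay for the whole bandwidth $N$. Butterfly algorithms (Ying, 2009) gain when the points lie on curves or surfaces. The full transform is now known to cost $\Theta(N\sqrt{\log N})$ linear gates, by results of OpenAI and Alman; see the account in Ye (2026, Section 14.3).

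**Sparse evaluation and orthogonal vectors.** Fast multipoint evaluation (Borodin & Moenck, 1974; Kedlaya & Umans, 2011) takes time at least linear in the dense size of the polynomial. Bringmann et al. (2021) study the approximate sparse problem with $K=M=n$. They show that time $n^{2-\delta}\operatorname{polylog}(N/\varepsilon)$, with one fixed $\delta$ for all $N$, would refute the Orthogonal Vectors Hypothesis. This is consistent with our result, where $\delta$ depends on $\log N/\log n$. Orthogonal vectors in dimension $C\log n$ can be found and counted in subquadratic time (Abboud et al., 2015; Chan & Williams, 2016). Those algorithms use the Boolean nature of the data, whereas our $z_j$ are arbitrary field elements.

**Selected entries of a matrix product.** Alman & Vassilevska Williams (2026) compute selected entries of a thin matrix product in polynomially less time than the size of the product. Splitting $m$ into two digits makes (1) such a problem. Their result therefore gives a polynomial saving when $K$ is a small power of $N$ and $M$ is not far below $N/K$. We know of no earlier saving for the balanced settings of Table 1. Section 3.2 builds on the inner product identity of Winograd (1968) and the aggregation idea of Pan (1980). Its new feature is that each term is split in a different place, prescribed by an error-correcting code.

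**Matrix non-rigidity.** Following Alman & Williams (2017), Dvir & Liu (2020) wrote Fourier matrices as a sparse matrix plus one of smaller rank. Lemma 3 is a weak statement of this kind, which we prove to cover every characteristic. In approximation theory, Sinai (2026) uses the eigenvalues of the prime-order factors, and Malykhin (2026) takes tensor powers of a block of small relative rank. We use both devices.

The closest work to Section 3.4 is that of Fischer et al. (2026), who speed up sums of convolutions in which *both* factors are sparse. The plan of postponing a low-rank factor until after the summation, and then using rectangular matrix multiplication, appears in their paper. They also describe earlier uses of the truncated binomial expansion in Appendix A.3. In our sums one factor is dense, and the saving comes from reusing it in many sums.

## 3 Proposed Method

### 3.1 Overview

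SPFT rests on the answers to three questions.

1. **How can unrelated exponentials be summed together?** Each term of (1) is a product over the bits of $m$. We merge many terms into one product, at the price of correction terms that ignore a constant fraction of the bits. After a bounded number of rounds, everything fits in small tables. This beats direct summation (Section 3.2).
2. **How can we avoid a transform of length $N$?** We reduce the transposed problem to an $L\times L$ array of short convolutions. Each has one sparse factor, and only $L$ different dense factors occur (Section 3.3).
3. **How can those convolutions cost less than their total length?** We split an evaluation matrix into a sparse part and a low-rank part. The first is charged to the nonzero coefficients, and the second becomes a collection of thin matrix products. This beats the FFT (Section 3.4).

**Model.** We count field operations and operations on index words of $O(\log(N+K))$ bits. A finite list of constants, depending on $\mathbb F$ and $\gamma$, is built into the algorithm. Hidden constants may depend on $\gamma$, sizes are assumed sufficiently large, and $\tilde O$ hides polylogarithmic factors. An algorithm is *algebraic* if its sequence of field operations does not depend on the values of its field inputs. All algorithms in this section are algebraic.

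We use three known facts, valid over every field.

* **(F1)** For polynomials of degree $O(n)$, the following take $\tilde O(n)$ time: multiplication, remainder modulo a monic polynomial, expansion of a product of linear factors, evaluation at $n$ points, and interpolation at $n$ distinct points (von zur Gathen & Gerhard, 2013, Chapters 8–10).
* **(F2)** An $n\times n$ matrix can be multiplied by an $n\times r$ matrix in $n^{2+o(1)}$ time if $r\le n^{0.1}$ (Coppersmith, 1982).
* **(F3)** An algebraic algorithm for a polynomial yields one for all its first partial derivatives, with a constant-factor overhead (Baur & Strassen, 1983). In particular, a linear map and its transpose have the same cost, up to a constant factor and the numbers of inputs and outputs.

### 3.2 Aggregation of product functions

**Definition 3.1.** Let $R$ be a commutative ring and $X\subseteq[d]$. A *product function on $X$* is a map $F:\{0,1\}^d\to R$ of the form
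$$F(x)=c\prod_{i\in X}f_i(x_i),$$
stored as the scalar $c\in R$ and the tables $f_i:\{0,1\}\to R$. $\square$

If $m=\sum_i x_i2^i$, then $az^m$ is a product function of $x$, with $f_i(0)=1$ and $f_i(1)=z^{2^i}$. The pointwise product of product functions on $X$ and on $X'$ is a product function on $X\cup X'$.

The following lemma supplies many ways to split $X$, any two of which differ substantially. All proofs for this section are in Appendix A.

**Lemma 1.** *Let $\lambda\ge1$ be an integer and $|X|=s>6\lambda$. There are a partition $X=X_0\cup X_1\cup X_2$ and at least $2^{\lambda/6}$ subsets $C_\tau\subseteq X_0$ such that*
$$|X_1|,\ |X_2|,\ |C_\sigma\setminus C_\tau|\ \ge\ s/48\qquad(\sigma\ne\tau).$$
*After one computation of length $2^{2\lambda}\lambda^{O(1)}$, independent of $X$, each set can be listed in $O(s)$ time.*

Consider a sum of product functions $F_{u,\tau}$ on $X$, indexed by $u\in[h]$ and $\tau\in[g]$, where $g\le2^{\lambda/6}$. Write $F_{u,\tau}=F'_{u,\tau}F''_{u,\tau}$. Here $F'_{u,\tau}$ takes the scalar and the factors in $X_1\cup C_\tau$, and $F''_{u,\tau}$ takes the factors in $X_2\cup(X_0\setminus C_\tau)$. Expanding the product shows that
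$$\sum_{u,\tau}F_{u,\tau}
=\sum_{u\in[h]}\Big[\sum_{\tau}F'_{u,\tau}\Big]\Big[\sum_{\sigma}F''_{u,\sigma}\Big]
-\sum_{\tau\ne\sigma}\Big[\sum_{u\in[h]}F'_{u,\tau}F''_{u,\sigma}\Big].\tag{2}$$

The three kinds of brackets do not depend on the coordinates in $X_2$, in $X_1$, and in $C_\sigma\setminus C_\tau$, respectively. Each bracket is therefore a sum of product functions on a *common* set of at most $\frac{47}{48}|X|$ coordinates. There are $2h$ brackets with $g$ terms and fewer than $g^2$ brackets with $h$ terms.

We apply (2) recursively, with $g$ much smaller than $h$. Put $\epsilon_0=1$ and $\epsilon_j=\epsilon_{j-1}^2/3$.

> **Algorithm 1: Build$(\Sigma,X,j)$**
>
> **Input:** a sum $\Sigma$ of $n\le2^{\lambda/6}$ product functions on $X$, where $|X|\le6\lambda(48/47)^j$.
> **Output:** an arithmetic formula for $\Sigma$ whose leaves are table lookups.
>
> 1. If $|X|\le6\lambda$, tabulate $\Sigma$ on $\{0,1\}^X$ and return this table as a leaf.
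> 2. Set $g=\lceil n^{\epsilon_{j-1}/3}\rceil$ and $h=\lceil n/g\rceil$. Pad $\Sigma$ with zero terms until it has $gh$ terms.
> 3. Return the right-hand side of (2), calling Build with parameter $j-1$ on each bracket and its smaller coordinate set.

**Theorem 2.** *For every $\gamma>0$ there is a $\delta>0$ with the following property. Over any commutative ring, a sum of $K$ product functions on $[d]$ can be preprocessed in $O(K2^{\gamma d})$ time so that its value at any $x\in\{0,1\}^d$ is computed exactly in $O(K2^{-\delta d}+2^{\gamma d})$ time.*

This part of SPFT uses neither division nor fast matrix multiplication.

### 3.3 Reduction to short convolutions

To compete with the FFT, we pass to the transposed problem. It asks for the values at $z_0,\dots,z_{K-1}$ of a polynomial $b(z)$ with $M$ terms and degree less than $N$. Let $\gamma\le1/2$, suppose $K\le N^{1-\gamma/2}$, and set
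$$Q=\lceil N^{1-\gamma/2}\rceil,\qquad L=\big\lceil\sqrt{N/Q}\,\big\rceil=\Theta(N^{\gamma/4}).$$
Cut $b$ into pieces of degree less than $Q$:
$$b(z)=\sum_{l,k\in[L]}z^{Q(l+Lk)}\,b_{l,k}(z).$$
Let $u_l$ be the remainder of $z^{Ql}$ modulo $\prod_j(z-z_j)$. Then $\deg u_l<Q$ and
$$b(z_j)=\sum_{k\in[L]}z_j^{\,QLk}\,y_k(z_j),\qquad\text{where}\quad y_k=\sum_{l\in[L]}u_l\,b_{l,k}.\tag{3}$$

By (F1), finding all $u_l$ costs $\tilde O(LQ)=\tilde O(N^{1-\gamma/4})$. So does recovering all $b(z_j)$ from the $y_k$. What remains is to compute the $y_k$, which would cost about $L^2Q\approx N$ with separate FFTs.

### 3.4 Sparse and low-rank evaluation

We start from a decomposition of one Fourier matrix of constant size.

**Lemma 3.** *Let $\eta,\rho\in(0,1)$. There are an odd integer $P$ with $P^\eta\ge2$, and a finite extension of $\mathbb F$ containing a primitive $P$-th root of unity $\omega$, such that*
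$$(\omega^{xy})_{x,y\in[P]}=S+UV,$$
*where $S$ has at most $P^\eta$ nonzero entries per column and $V$ has at most $\rho P$ rows. Both $P$ and the degree of the extension are bounded in terms of $\eta$ and $\rho$.*

Working in the extension costs a constant factor. Let $B=(P+1)/2$, and let $A$ consist of the first $B$ columns of this Fourier matrix. Restrict $S$ and $V$ to the same columns, so that $A=S+UV$.

Let $D=\lceil\log_BQ\rceil$. Writing exponents in base $B$ turns a polynomial of degree less than $Q$ into a polynomial in $t_0,\dots,t_{D-1}$ of degree less than $B$ in each variable. The substitution $t_i=z^{B^i}$ undoes this. A product of two such polynomials has degree at most $2B-2=P-1$ in each variable, so it is determined by its values on $\{\omega^x:x\in[P]\}^D$. It therefore suffices to compute
$$\tilde y_k=\sum_{l\in[L]}\tilde u_l\circ(A^{\otimes D}b_{l,k}),\qquad \tilde u_l=A^{\otimes D}u_l,\tag{4}$$
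where $\circ$ is the entrywise product.

Put $r=\lceil\eta D\rceil$ and expand $(S+UV)^{\otimes D}$ into $2^D$ terms. Let $S_*$ be the sum of the terms with fewer than $r$ factors $UV$. Group the other terms by the set $I$ of the first $r$ positions at which $UV$ occurs. This gives
$$A^{\otimes D}=S_*+\sum_{I\subseteq[D],\ |I|=r}U_IV_I,\tag{5}$$
where $U_I$ and $V_I$ are Kronecker products with the following factors.

| Position | $i\in I$ | $i\notin I,\ i<\max I$ | $i>\max I$ |
|---|---|---|---|
| Factor of $U_I$ | $U$ | identity | identity |
| Factor of $V_I$ | $V$ | $S$ | $A$ |

For small $\eta$, the columns of $S_*$ and $U_I$ are sparse. For small $\rho$, the matrices $V_I$ together have polynomially fewer than $Q$ rows, even though the evaluation grid is about $2^D$ times larger than $Q$.

> **Algorithm 2: Sums of short convolutions**
>
> **Input:** dense polynomials $u_l$ and sparse polynomials $b_{l,k}$, for $l,k\in[L]$.
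> **Output:** $y_k=\sum_lu_lb_{l,k}$ for all $k$.
>
> 1. Compute all $\tilde u_l$. Set the arrays $\tilde y_k$ and $w_{I,l,k}$ to zero.
> 2. For each listed coefficient $c$ of $b_{l,k}$, at position $x\in[B]^D$:
>    * add $c\,\tilde u_l\circ(S_*e_x)$ to $\tilde y_k$, where $e_x$ is the unit vector at $x$;
>    * for each $I$, apply $V$ to $c\,e_x$ in the positions of $I$, and add the result to $w_{I,l,k}$.
> 3. Apply the remaining factors of $V_I$ to $w_{I,l,k}$, one position at a time. This gives $v_{I,l,k}=V_Ib_{l,k}$.
> 4. For each $I$ and each row index $\xi$ of $V_I$, multiply the matrices
> $$\big(v_{I,l,k}[\xi]\big)_{k,l}\quad\text{and}\quad\big(\tilde u_l[\theta]\,U_I[\theta,\xi]\big)_{l,\theta},$$
> where $\theta$ ranges over the support of column $\xi$ of $U_I$. Add entry $(k,\theta)$ of the product to $\tilde y_k[\theta]$.
> 5. Interpolate each $\tilde y_k$ and substitute $t_i=z^{B^i}$.

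**Lemma 4.** *For every $\beta\in(0,1)$ there is a $\delta>0$ with the following property. Let $Q^\beta\le L\le Q$, let all $u_l$ and $b_{l,k}$ have degree less than $Q$, and let the $b_{l,k}$ have $M$ terms in total. For suitable $\eta$ and $\rho$, Algorithm 2 computes all $y_k$ in $O(MQ^\beta+L^2Q^{1-\delta})$ time. Step 2 takes $O(Q^\beta)$ time per term, and the other steps take $O(L^2Q^{1-\delta})$ time.*

### 3.5 Theoretical analysis

#### 3.5.1 Coefficients on request

SPFT has a configuration phase, which sees the pairs $(a_j,z_j)$, and a computation phase, which receives the indices $m$ one at a time. It uses either Algorithm 1 or the transpose of the procedure in Sections 3.3 and 3.4.

**Theorem 5.** *For every $\gamma>0$ there is a $\delta>0$ such that, over every field, SPFT computes $\hat a_m$ exactly for any requested $m\in[N]$, with either of the following costs.*

*(a) Configuration takes $O(KN^\gamma)$ time, and each coefficient takes $O(KN^{-\delta}+N^\gamma)$ time.*

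*(b) Configuration takes $O(KN^\gamma+N^{1-\delta})$ time, and each coefficient takes $O(N^\gamma)$ time.*

#### 3.5.2 Time complexity

**Theorem 6.** *For every $\gamma>0$ there is a $\delta>0$ such that, over every field, problem (1) and its transpose can be solved deterministically and exactly in time*
$$O\big((K+M)N^\gamma+\min\{KM,N\}\cdot N^{-\delta}\big).$$
*In particular, if $N^\epsilon\le K,M\le N^{1-\epsilon}$ for a fixed $\epsilon>0$, they can be solved in time $O(\min\{KM,N\}\cdot N^{-\delta'})$ for some $\delta'=\delta'(\epsilon)>0$.*

## 4 Applications

**Sparse polynomials in any number of variables.** Suppose a polynomial has $n$ terms and degree less than $N_i\ge2$ in its $i$-th variable, where $\prod_iN_i\le n^C$. An exponent vector has at most $2C\log_2n$ bits. The value of a monomial at a fixed point is a product function of these bits. By Theorem 2 and (F3), the polynomial can be evaluated at any $n$ points in $O(n^{2-\delta(C)})$ time. Taking the points to be roots of unity, the same bound holds for every $n\times n$ submatrix of the Fourier matrix of an abelian group of order at most $n^C$, given as a product of cyclic groups.

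**Remainders.** Section 3.3 uses $\prod_j(z-z_j)$ as a modulus, and any monic polynomial of degree at most $Q$ can take its place. The $y_k$ are then combined by Horner's rule in $z^{QL}$, modulo that polynomial, in $\tilde O(LQ)$ time. Hence a polynomial of degree less than $N$ with $N^{1-\epsilon}$ terms can be reduced modulo any monic polynomial of degree at most $N^{1-\epsilon}$ in $O(N^{1-\delta(\epsilon)})$ time.

**A limit on the exponent.** For $v\in\{0,1\}^d$, the product function $\prod_i(1-v_ix_i)$ tests whether $v$ and $x$ are orthogonal. Over the integers modulo $n+1$, Theorem 2 therefore counts, for each of $n$ vectors of dimension $C\log n$, the vectors orthogonal to it among $n$ others. So the resulting time $n^{2-\delta(C)}$ for general product functions must have $\delta(C)\to0$ as $C\to\infty$, unless the Orthogonal Vectors Hypothesis fails.

## 5 Conclusions

Arbitrary parts of the Fourier transform can be computed exactly, and polynomially faster than by both standard methods, whenever the input and output sizes permit it. Direct summation is beaten by merging terms that are split along the words of a code. The FFT is beaten by sharing dense factors among many sparse convolutions.

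We have not determined the optimal exponent. Even for $K=M=\sqrt N$, a wide gap remains between the trivial lower bound $\sqrt N$ and our upper bound $N^{1-\delta}$. It also remains open to find a numerically stable version that helps at practical sizes.

## A Proofs

### A.1 Proof of Lemma 1

Scan $\{0,1\}^\lambda$ and keep each word whose Hamming distance from all previously kept words is at least $\lambda/4$. This takes $2^{2\lambda}\lambda^{O(1)}$ time. A ball of radius $\lambda/4$ has at most $2^{H(1/4)\lambda}$ points, where $H$ is the binary entropy and $H(1/4)<5/6$. Hence at least $2^{\lambda/6}$ words are kept.

Let $t=\lfloor s/(6\lambda)\rfloor\ge1$, so that $s/12\le t\lambda\le s/6$. Choose $2t\lambda$ elements of $X$ as $X_0$, and identify them with $[t]\times[\lambda]\times\{0,1\}$. To a kept word $\tau$ assign
$$C_\tau=\{(e,i,\tau_i):e\in[t],\ i\in[\lambda]\}.$$
Then $|C_\sigma\setminus C_\tau|\ge t\lambda/4\ge s/48$ for $\sigma\ne\tau$. Divide the remaining elements as evenly as possible between $X_1$ and $X_2$. Each receives at least $\lfloor s/3\rfloor\ge s/48$ elements. $\blacksquare$

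### A.2 Proof of Theorem 2

**Correctness.** In step 2 of Algorithm 1 we have $1\le g,h\le n$, so Lemma 1 supplies enough subsets. Every recursive call has at most $n$ terms and at most $6\lambda(48/47)^{j-1}$ coordinates. A call with $j=0$ stops at step 1. By (2) and induction, the returned formula equals $\Sigma$ at every point.

**Size of the formula.** We show by induction on $j$ that it has at most $8^jn^{1-\epsilon_j}$ leaves. This is clear when step 1 applies. Otherwise put $\epsilon=\epsilon_{j-1}\le1$. We have
$$n^{\epsilon/3}\le g\le2n^{\epsilon/3},\qquad gh\le2n,\qquad h\le n.$$
The number of leaves is therefore at most
$$8^{j-1}\big(2h\,g^{1-\epsilon}+g^2h^{1-\epsilon}\big)
\le8^{j-1}\big(4n^{1-\epsilon^2/3}+4n^{1-\epsilon/3}\big)
\le8^jn^{1-\epsilon_j}.$$

**Parameters.** We may assume $\gamma\le1$. Set
$$\lambda=\lfloor\gamma d/12\rfloor,\qquad J=\lceil48\ln(4/\gamma)\rceil,\qquad n_0=\lfloor2^{\lambda/6}\rfloor.$$
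For large $d$ we have $6\lambda\ge\gamma d/4$. Also $(48/47)^J\ge e^{J/48}\ge4/\gamma$. Thus Build may be called with $X=[d]$ and $j=J$. Divide the $K$ terms into groups of size $n_0$, with at most one smaller group, and run Build on each.

**Preprocessing.** A group with $n$ terms gives $O(n)$ leaves. It also gives $O(n)$ calls, because the recursion has bounded depth. Preparing the terms of a call costs $O(n_0d)$, and filling a table costs $O(n_0d\,2^{6\lambda})$. Since $n_0\le2^{\gamma d/72}$ and $2^{6\lambda}\le2^{\gamma d/2}$, the total is $O(K2^{\gamma d})$. This also covers the construction of the code.

**Queries.** Each lookup costs $O(d)$, and a formula has fewer binary operations than leaves. Evaluating all formulas and adding their values takes
$$O\big(d\,(Kn_0^{-\epsilon_J}+n_0)\big)$$
time. Since $n_0=\Theta(2^{\gamma d/72})$, this is $O(K2^{-\delta d}+2^{\gamma d})$ with $\delta=\gamma\epsilon_J/100$. $\blacksquare$

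### A.3 Proof of Lemma 3

Let $p_1<\dots<p_n$ be the first $n$ odd primes different from the characteristic of $\mathbb F$, and let $P=\prod_ip_i$. For all $n$ beyond an absolute constant, $p_n\le n^2$. Also $P\ge n!$. We adjoin the finitely many roots used below.

Index a row by $x=\sum_ix_iP/p_i\bmod P$, and a column $y$ by its residues $y_i=y\bmod p_i$. Then
$$\omega^{xy}=\prod_i\omega_i^{x_iy_i},\qquad\omega_i=\omega^{P/p_i}.$$
So the Fourier matrix is a Kronecker product of Fourier matrices of prime order. Permuting and rescaling rows or columns changes neither ranks nor the maximum number of nonzero entries in a column. We use this freedom to replace each factor by a matrix $G_i$ of order dividing $4$ or $3$.

* If the characteristic is not $2$, take $G_i=p_i^{-1/2}(\omega_i^{xy})_{x,y}$. Its square is the permutation $x\mapsto-x$, so $G_i^4$ is the identity.
* If the characteristic is $2$, start with $(\omega_i^{x^2+2xy})_{x,y}$. The $(x,x')$ entry of its cube is
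$$\sum_{y,z}\omega_i^{(x+y+z)^2+2z(x'-x)},$$
which equals $p_i\sum_y\omega_i^{y^2}$ if $x=x'$ and is zero otherwise. This scalar is nonzero because the matrix is invertible. Dividing by a cube root of it gives $G_i$ with $G_i^3$ equal to the identity.

In both cases the characteristic does not divide the order. Hence all $G_i$ are diagonalizable, with eigenvalues $\zeta^{s_i}$ for a common root of unity $\zeta$ and integers $s_i\in\{0,1,2,3\}$. In the product eigenbasis, $G=\bigotimes_iG_i$ has eigenvalues $\zeta^s$, where $s=\sum_is_i$.

For a uniformly random vector of this basis, the $s_i$ are independent and $\operatorname{Var}s\le9n/4$. Let $w=\lceil4\sqrt{n/\rho}\,\rceil$. By Chebyshev's inequality, there is an integer $s_0$ such that $s_0\le s\le s_0+w$ for all but at most $\rho P$ basis vectors. On this interval the binomial theorem gives
$$\zeta^s=\zeta^{s_0}\sum_{j=0}^{w}\binom{s-s_0}{j}(\zeta-1)^j.\tag{6}$$
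Let $S$ be the operator whose eigenvalue on *every* basis vector is the right-hand side of (6). Then $\operatorname{rank}(G-S)\le\rho P$.

Vandermonde's identity, which is an identity of integers, gives
$$\binom{s-s_0}{j}=\sum_{j_0+\dots+j_n=j}\binom{-s_0}{j_0}\prod_{i=1}^n\binom{s_i}{j_i}.$$
For $j\le w$, each summand depends on at most $w$ of $s_1,\dots,s_n$. So $S$ is a sum of operators, each of which is the identity on all but at most $w$ tensor factors. In the standard basis, each column of $S$ consequently has at most $2^np_n^{\,w}$ nonzero entries.

For fixed $\rho$ this number is $2^{O(n)}$, whereas $P^\eta\ge(n!)^\eta$. A sufficiently large $n$, depending only on $\eta$ and $\rho$, completes the proof. $\blacksquare$

### A.4 Proof of Lemma 4

**Correctness.** After step 4,
$$\tilde y_k[\theta]=\sum_l\tilde u_l[\theta]\Big((S_*b_{l,k})[\theta]+\sum_I\sum_\xi U_I[\theta,\xi]\,(V_Ib_{l,k})[\xi]\Big).$$
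By (5), this is the vector (4). Step 5 therefore returns $y_k$.

**Parameters.** Take $\eta=\beta/40$ and $\rho=8^{-1/\eta}$. Then $P$ and $B$ are constants, $B^D=\Theta(Q)$, and $P\le\min\{2B,B^2\}$. Using $P^\eta\ge2$, we obtain
$$2^D\le P^{\eta D}=O(Q^{\beta/20}),\qquad P^r=O(Q^{\beta/20}).\tag{7}$$
Since $L\ge Q^\beta$, we have $4^D\le L$ and $P^r\le L^{0.1}$ for large $Q$. The total number of rows of the matrices $V_I$ is at most
$$\binom Dr(\rho P)^rP^{D-r}\le2^D\rho^{\eta D}(2B)^D=2^{-D}B^D=O(2^{-D}Q).\tag{8}$$

**Steps 1 and 5.** Applying a Kronecker product one factor at a time costs $O(D)$ times the size of the largest intermediate array. The evaluations and interpolations therefore cost
$$\tilde O(LP^D)=\tilde O(L\,2^DQ)=\tilde O(L^2\,2^{-D}Q).$$
The array $w_{I,l,k}$ has no more entries than $V_I$ has rows. By (8), initialization fits in the same bound.

**Step 2.** The matrix $S_*$ is a sum of at most $2^D$ Kronecker products, each with at most $P^rP^{\eta D}$ nonzero entries per column. Applying $V$ to $e_x$ in the positions of $I$ produces at most $P^r$ entries, and there are at most $2^D$ sets $I$. Each entry can be listed in $O(D)$ time. By (7), one term costs $\tilde O(Q^{3\beta/20})=O(Q^\beta)$.

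**Step 3.** Every intermediate array has at most as many entries as $V_I$ has rows, because $B\le P$. By (8), the cost is $\tilde O(L^2\,2^{-D}Q)$.

**Step 4.** A column of $U_I$ has at most $P^r\le L^{0.1}$ nonzero entries. By (F2), each product costs $L^{2+o(1)}$, including forming its factors and adding the result. By (8), there are $O(2^{-D}Q)$ products.

Finally, $2^{-D}\le Q^{-1/\log_2B}$ and $L\le Q$. All steps other than step 2 thus cost $O(L^2Q^{1-\delta})$ for any $\delta\le1/(2\log_2B)$. As $B$ is bounded in terms of $\beta$, we can choose $\delta$ independently of the field. $\blacksquare$

### A.5 Proof of Theorem 5

**(a)** Let $d=\lceil\log_2N\rceil$. Compute the powers $z_j^{2^i}$ by repeated squaring, and apply Theorem 2.

**(b)** We may assume $\gamma\le1/2$. If $K>N^{1-\gamma/2}$, compute and store all $N$ coefficients. By (F1) and (F3), this costs $(K+N)\operatorname{polylog}N=O(KN^\gamma)$.

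Otherwise use Section 3.3 and Algorithm 2 with $\beta=\gamma/5$. The condition $Q^\beta\le L\le Q$ holds for large $N$, and $L^2Q=O(N)$. Once the $\tilde u_l$ have been computed, the procedure factors the map $b\mapsto(b(z_j))_j$ as $TE$, where:

* $E$ is the linear map of step 2, from the coefficients of $b$ to the arrays $\tilde y_k$ and $w_{I,l,k}$. Any column of $E$ can be listed in $O(Q^\beta)=O(N^\gamma)$ time.
* $T$ is the linear map given by steps 3–5 followed by (3). It does not depend on which coefficients of $b$ are nonzero.

By Lemma 4 and Section 3.3, there is a $\delta>0$ such that computing the $\tilde u_l$ and applying $T$ both take $O(N^{1-\delta})$ time. The number of inputs of $T$ obeys the same bound.

Since $(TE)_{j,m}=z_j^m$, we have
$$\hat a_m=(E^{\mathsf T}T^{\mathsf T}a)_m.$$
The configuration phase computes and stores the $\tilde u_l$ and the vector $T^{\mathsf T}a$. By (F3), this takes $O(N^{1-\delta})$ time. Given $m$, the computation phase lists column $m$ of $E$ and takes its inner product with the stored vector. $\blacksquare$

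### A.6 Proof of Theorem 6

If $KM\le N$, apply Theorem 5(a) to the $M$ requested indices. Otherwise apply Theorem 5(b). This gives the stated bound for (1). For fixed indices the whole computation is algebraic, so (F3) gives the same bound for the transpose.

If $N^\epsilon\le K,M\le N^{1-\epsilon}$, then $K+M\le2\min\{KM,N\}N^{-\epsilon}$. Take $\gamma=\epsilon/2$ and $\delta'=\min\{\delta,\epsilon/2\}$. $\blacksquare$

## B Two-Dimensional SPFT

Consider a complex array of size $N_1\times N_2$ with $K$ nonzero entries, and put $N=N_1N_2$. Regard it as a polynomial $a(z_1,z_2)$ with $K$ terms. Its DFT consists of the values of $a$ at the points where $z_i$ is an $N_i$-th root of unity for $i=1,2$. Primitive roots of both orders are supplied.

**Theorem 7.** *For every $\gamma>0$ there is a $\delta>0$ such that any $M$ coefficients of the two-dimensional DFT can be computed exactly in time $O\big((K+M)N^\gamma+\min\{KM,N\}N^{-\delta}\big)$.*

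*Proof.* Assume $\gamma\le1/2$. Each term of the DFT is a product function of the bits of the two frequency indices, of which there are at most $\log_2N+2$. So Theorem 2 handles the case $KM\le N$. If $M>N^{1-\gamma/2}$, a full FFT meets the bound. It remains to achieve time $O(KN^\gamma+N^{1-\delta})$ when $M\le N^{1-\gamma/2}$.

**Grouping the points.** Call the requested points with a common first coordinate a *row*. Divide the rows into $O(\log N)$ classes, within each of which the row sizes differ by a factor of at most two. We treat each class separately.

If a class has $r_1$ rows and its longest row has $r_2$ points, then $r_i\le N_i$ and $r_1r_2\le2M$. By repeatedly doubling a side, capped at $N_i$, choose integers $q_i$ with
$$r_i\le q_i\le N_i,\qquad q_1q_2=\Theta(N^{1-\gamma/2}).$$

Any function on the class agrees with a polynomial of degrees less than $(q_1,q_2)$. To find it, interpolate in $z_2$ along each row, then interpolate each resulting coefficient in $z_1$. By (F1), this costs $\tilde O(q_1q_2)$. A polynomial of degrees less than $(2q_1,2q_2)$ can be evaluated on the class within the same bound, by substituting first for $z_1$ and then for $z_2$.

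**Reduction to Lemma 4.** Let $L_i=\lceil\sqrt{N_i/q_i}\,\rceil$ and $L=L_1L_2=\Theta(N^{\gamma/4})$. Write
$$a=\sum_{l,k\in[L_1]\times[L_2]}\Big(\prod_{i=1,2}z_i^{\,q_i(l_i+L_ik_i)}\Big)a_{l,k},$$
where each $a_{l,k}$ has degrees less than $(q_1,q_2)$. Let $u_l$ interpolate the monomial $z_1^{q_1l_1}z_2^{q_2l_2}$ on the class. At every point of the class,
$$a=\sum_k z_1^{\,q_1L_1k_1}z_2^{\,q_2L_2k_2}\,y_k,\qquad y_k=\sum_lu_l\,a_{l,k}.$$

Substitute $z_1=z$ and $z_2=z^{2q_1}$. This turns $u_l$ and $a_{l,k}$ into univariate polynomials of degree less than $Q=2q_1q_2$ and preserves their numbers of terms. It can be undone on $y_k$, whose degree in $z_1$ is less than $2q_1$.

Lemma 4 with $\beta=\gamma/5$ now computes all $y_k$ in $O(KN^{\gamma/5}+N^{1-\delta_1})$ time, for some $\delta_1>0$. Finding the $u_l$, evaluating the $y_k$ and combining their values cost $\tilde O(LQ)=\tilde O(N^{1-\gamma/4})$. Summing over the $O(\log N)$ classes proves the theorem. $\blacksquare$
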